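# Fixed Prices, Withheld Seats and the Worst-Case Value of Dynamic Pricing in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine, up to logarithmic factors, how much revenue can be lost by holding prices fixed on a network. Customers arrive according to stationary Poisson processes, the demand for an itinerary depends only on its own price, and a request must be served whenever there is capacity. Let $\tau$ bound the expected number of customers and let $c$ bound the leg capacities. If $c\le 3$, then the best fixed prices are within a factor $O(\log^4\tau)$ of optimal dynamic pricing on every network. For each fixed $c\ge4$, the worst-case ratio between optimal dynamic pricing and the best policy that sets prices at $S$ prespecified times is
$$\max\big\{1,\ \tau^{(c-3)/(2c-4)}/S^{(c-1)/(2c-4)}\big\}$$
up to powers of $\log\tau$. The polynomial loss disappears if the seller may withhold seats at the outset. Fixed prices are then within a factor $O(\log(2L)\log^3\tau)$ of optimal for arbitrary capacities, where $L$ is the largest number of legs in an itinerary. The guarantees are existence results, and the worst-case networks have long itineraries.

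An airline can control its sales through its prices or through the number of seats that it makes available. Kunnumkal and Topaloglu (2010) study a model in which only the first control is present. The seller posts a price for each itinerary and has to serve every request that fits. They search for good fixed prices by stochastic approximation and recompute these prices a few times over the horizon. In their experiments, this approach clearly outperforms a deterministic linear program, and recomputation adds little. Their convergence result concerns stationary points of the fixed price problem, so it leaves open how good the best fixed prices are. Can they stand in for optimal dynamic pricing? How often do they need to be recomputed? What is lost by giving up capacity control?

In this paper, we answer these questions in the worst case over all networks, for stationary and independent demands. The answer depends on the leg capacities in an unexpected way. With at most three seats per leg, fixed prices lose only a polylogarithmic factor. With four seats, they can lose a factor of about $\tau^{1/4}$, and the exponent increases to $1/2$ as larger capacities are allowed. On the other hand, fixed prices lose only a polylogarithmic factor on every network once the seller may lower the capacities before sales begin. Thus, discarding seats can raise the best fixed price revenue by a polynomial factor.

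Two obstacles stand in the way of such results. First, the deterministic linear program can overestimate the optimal revenue by a polynomial factor, so it cannot serve as the benchmark. We replace it with a weighted count of the feasible booking vectors. Second, a seller who cannot reject requests occasionally makes a sale that blocks much of the network. To control the damage, we take the later requests involved in a blockage and move them to times before the harmful sale, where they would have prevented it. This bounds the damage from a sale at time $t$ by a multiple of $t^{-(c-1)}$. Harmful sales occur at a rate of order $t$, and the threshold at three seats comes from the integral of $t^{2-c}$.

Most guarantees for network pricing are relative to a deterministic relaxation. Gallego and van Ryzin (1997) show that fixed prices are asymptotically optimal when demand and capacity grow on a given network, and Jasin (2014) improves the rate by adjusting the prices. Zhang and Lu (2013) compare static and dynamic pricing numerically. For arbitrary capacities, Ma, Rusmevichientong, Sumida and Topaloglu (2020) obtain a $1/(1+L)$ guarantee for capacity control, and Correa, Cristi, Fielbaum, Pollner and Weinberg (2022) obtain the same fraction of the welfare with static item prices. Ma, MacRury and Zhang (2024) improve this fraction in several settings and show that its order cannot be improved relative to the linear program. Fotakis, Platanos and Tolias (2025) give capacity dependent guarantees for static bundle prices. For bounded capacities, all of these factors are polynomial in $L$. They can be better than ours for short itineraries, but ours depend on $L$ at most logarithmically. Besbes, Elmachtoub and Sun (2022) and Elmachtoub and Shi (2026) compare static prices directly with the optimal dynamic policy, as we do, in steady state models with reusable resources.

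Polylogarithmic guarantees under general constraints are known for prophet inequalities and stochastic probing; see Rubinstein (2016), Gupta, Nagarajan and Singla (2017), Li, Liu and Zhang (2025) and Rubinstein and Singla (2026). In that work, the decision maker either rejects requests adaptively or selects a feasible set in hindsight. Neither option is available here, and our lower bound shows that the difference is polynomial.

We also draw on the hypergraph container method of Balogh, Morris and Samotij (2015) and Saxton and Thomason (2015). Our Proposition 7 adapts the algorithm behind Theorem B of Campos and Samotij (2024). Our Proposition 8 gives a cover of small weight, as in their Theorem A, with the added feature that the cover arises from lowering the capacities. Selling at fixed prices is a random greedy independent set process. Bennett and Bohman (2016) analyze this process under regularity and codegree conditions, which general networks do not satisfy.

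Our contributions are as follows. 1) We show that fixed prices with withheld seats are within a polylogarithmic factor of optimal on every network in our model (Theorem 2). 2) We bound the loss of pricing alone for every capacity bound and every number of recomputations (Theorem 3). 3) We construct networks with linear demand that match this bound up to logarithmic factors for every fixed $c\ge4$ (Theorem 5). 4) We show that an almost logarithmic loss is unavoidable even with unit capacities (Proposition 6).

Section 1 describes the model, and Section 2 reduces revenues to numbers of sales. Sections 3 and 4 prove the guarantees with and without withheld seats. Section 5 gives the worst-case networks, and Section 6 concludes.

## 1 Problem Formulation

There is a finite set $\mathcal L$ of legs and a set $\mathcal J$ of $n$ itineraries. A sale of itinerary $j$ uses one seat on each leg in a nonempty set $\mathcal L_j$, and $L=\max_j|\mathcal L_j|$. Leg $i$ has an integer capacity $c_i$ with $1\le c_i\le c$.

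We scale the horizon to $[0,1]$. Customers for the different itineraries arrive according to independent Poisson processes with rates $\Lambda_j(0)$, where $\sum_j\Lambda_j(0)\le\tau$. A customer for itinerary $j$ has an independent reservation price, which is at least $p$ with probability $\Lambda_j(p)/\Lambda_j(0)$. Thus, price $p$ generates requests at the *intensity* $\Lambda_j(p)$. We assume that $\Lambda_j$ is continuous and nonincreasing and that $p\,\Lambda_j(p)$ is bounded. The price $\infty$ is allowed and closes the itinerary. A request is sold if and only if all of its legs have a remaining seat.

We compare three expected revenues.

- $\mathrm{OPT}$ is the supremum over all nonanticipating pricing policies.
- $V_S$ is the supremum over *$S$-stage policies*. Such a policy divides the horizon in advance into at most $S$ intervals. At the start of each one, it chooses prices as a function of the history and holds them throughout the interval.
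- $V^A$ is the supremum over fixed prices and *authorization levels*. Such a policy replaces each $c_i$ with an integer in $[0,c_i]$ at time zero and makes no later decisions.

Both $V_S$ and $V^A$ lie between $V_1$ and $\mathrm{OPT}$. The problem defining $V_1$ is the continuous time version of problem (4) in Kunnumkal and Topaloglu (2010), without their smoothing and price caps. Their rolling horizon implementation corresponds to an $S$-stage policy.

Throughout, we let
$$N=\max\{16,\ \min\{\tau,\,cn\}\}.$$
We write $C$ for absolute constants and $C_c$ for constants that depend only on $c$. Their values may change from line to line. For vectors indexed by $\mathcal J$, we let $|y|=\sum_jy_j$, $x^y=\prod_jx_j^{y_j}$ and $y!=\prod_jy_j!$, and $e_j$ is the $j$th unit vector. The set of feasible booking vectors and its weighted count are
$$\mathcal F=\Big\{y\in\mathbb Z_+^{\mathcal J}:\sum_{j:\,i\in\mathcal L_j}y_j\le c_i\ \text{ for all } i\in\mathcal L\Big\},\qquad Z(x)=\sum_{y\in\mathcal F}\frac{x^y}{y!}.$$
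For a set $P$ of requests, $v(P)$ is the vector that counts its requests for each itinerary. We call $P$ feasible if $v(P)\in\mathcal F$. Under fixed intensities $x$, the expected number of sets $P$ with $v(P)=y$ is $x^y/y!$.

A small example shows why we avoid the deterministic relaxation. Take $m$ good and $m^2$ bad itineraries, each with $\Lambda_j(p)=(1-p)^+$ and a private leg with one seat. Every pair of itineraries that includes a bad one shares another leg with one seat. The relaxation charges $1/2$ for every itinerary and has value $(m+m^2)/4$, whereas $\mathrm{OPT}\le m$. Under these prices, the first sale is bad with probability $m/(m+1)$ and then blocks all other sales, so the expected revenue is at most one. Closing the bad itineraries and charging $1/2$ for the others earns at least $m/6$.

## 2 Reducing Revenues to Numbers of Sales

We call a pair $(\pi,k)$ with $\pi\in\mathbb R_+^{\mathcal J}$ *admissible* if
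$$|\pi|\le N,\qquad 0<k\le N,\qquad Z(\pi)\ge 2^k.$$
The number of sales under a policy depends on its prices only through the intensities. In the next proposition and afterwards, we therefore specify policies by their intensities.

**Proposition 1** *Consider either the $S$-stage policies or the fixed price policies with authorization levels, and let $V$ be the best revenue in this class. Let $\rho\ge1$. Assume that for every admissible $(\pi,k)$, some policy in the class uses only intensities $x\le\pi$ and makes at least $k/\rho$ sales in expectation. Then $\mathrm{OPT}\le C\rho\ln N\cdot V$.*

**Proof** If $\sum_j\Lambda_j(0)\le1$, then let $p_0=0$. Otherwise, choose $p_0$ with $\sum_j\Lambda_j(p_0)=1$. Let $H=\sum_j\sup_{p\ge p_0}p\,\Lambda_j(p)$, so that $H\ge p_0$. Under fixed prices $p_j\ge p_0$, the probability that there is exactly one request and that it is for $j$ is at least $\Lambda_j(p_j)/e$. Hence $V\ge H/e$.

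Fix a dynamic policy. Its sales at prices of at least $p_0$ earn at most $H$ in expectation. It makes at most $N$ sales in expectation, so its sales at prices below $p_0/N$ earn at most $p_0\le H$. The remaining prices are covered by $\lceil\log_2N\rceil$ intervals of the form $[q,2q)$.

Consider one such interval. Let $Y\in\mathcal F$ be the random vector of sales at these prices, and let $k=\mathbb E|Y|$. We may assume that $k>0$. Set $\pi_j=\min\{\Lambda_j(q),c\}$. Let $R_j$ be the number of customers for $j$ whose reservation price is at least $q$. These variables are independent and Poisson with means $\Lambda_j(q)$, and $Y_j\le\min\{R_j,c\}$. We bound $\binom{Y_j}{y_j}$ by $c^{y_j}/y_j!$ if $\Lambda_j(q)>c$, and by $\binom{R_j}{y_j}$ otherwise. Jensen's inequality then gives
$$2^k\le\mathbb E\,2^{|Y|}=\sum_{y\in\mathcal F}\mathbb E\prod_j\binom{Y_j}{y_j}\le\sum_{y\in\mathcal F}\frac{\pi^y}{y!}=Z(\pi).$$
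Thus $(\pi,k)$ is admissible. By continuity, any intensity in $[0,\pi_j]$ is generated by a price of at least $q$, so $V\ge qk/\rho$. The interval contributes at most $2qk\le2\rho V$ to the revenue of the dynamic policy. Adding up the contributions completes the proof. $\Box$

## 3 Fixed Prices with Authorization Levels

We withhold seats by making fictitious bookings. Fix an integer $c_0\ge1$ and call leg $i$ *small* if $c_i\le c_0$. Let $\mathcal F_0\supseteq\mathcal F$ be the set of booking vectors that respect the capacities of the small legs.

Given a vector $f\in\mathcal F_0$ of fictitious bookings, consider the minimal vectors $g\in\mathbb Z_+^{\mathcal J}$ with $f+g\notin\mathcal F_0$. Let $\mathcal G(f)$ consist of those with $|g|\ge2$. A set $P$ of requests is a *conflict* if $v(P)\in\mathcal G(f)$. We measure the frequency of conflicts by
$$W(x)=\sum_{g\in\mathcal G(f)}\binom{|g|}{2}\frac{x^g}{g!}.$$
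Since $|g|\le2\binom{|g|}2$, under intensities $x$ we have
$$\mathbb E\{\text{number of requests that belong to a conflict}\}\le2W(x).\tag{1}$$

For every admissible $(\pi,k)$, Propositions 7 and 8 in the appendices provide $f\in\mathcal F_0$ and intensities $z\le\pi$ with three properties.

**(A.1)** We have $|z|\ge k/(220\,c_0\ln^2N)$, and $\sum_{j:\,i\in\mathcal L_j}z_j\le2c_i$ for all $i\in\mathcal L$.

**(A.2)** We have $f+e_j\in\mathcal F_0$ whenever $z_j>0$.

**(A.3)** We have $W(\theta z)\le33\,\theta^2|z|$ for all $\theta\in[0,1]$.

**Theorem 2** *Every instance of the model in Section 1 satisfies*
$$\mathrm{OPT}\le C\min\{c,\ \ln(4L)\}\,\ln^3N\cdot V^A.$$

**Proof** Let $c_0=\min\{c,\lceil\ln(4L)\rceil\}$, fix an admissible pair and take $f$ and $z$ as above. On each small leg, withhold the seats used by $f$. Leave the other legs unchanged, and use the intensities $x=z/300$.

Suppose that a request is refused because of a small leg. Among the subsets $P$ of this request and the earlier sales, take a minimal one with $f+v(P)\notin\mathcal F_0$. It contains the refused request and, by (A.2), at least one other. Hence the request belongs to a conflict. By (1) and (A.3), the expected number of such refusals is at most $66|x|/300\le|x|/4$.

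A leg that is not small has $c_i\ge\ln(4L)$. It can cause a refusal only if at least $c_i$ other requests use it. By (A.1) and the Mecke formula in Appendix C, the number of these other requests is Poisson with mean at most $c_i/150$. It reaches $c_i$ with probability at most
$$(c_i/150)^{c_i}/c_i!\le e^{-c_i}\le1/(4L).$$
A request uses at most $L$ legs, so these legs cause at most $|x|/4$ refusals in expectation.

The policy therefore makes at least $|x|/2\ge k/(Cc_0\ln^2N)$ sales in expectation, and Proposition 1 gives the result. $\Box$

## 4 Pricing without the Option to Reject

We now leave all capacities unchanged. Since $c$ is only an upper bound on the capacities, we may take $c\ge3$. We define
$$\beta=\frac{c-1}{2c-4},\qquad\text{so that}\qquad 1-\beta=\frac{c-3}{2c-4}.$$

**Theorem 3** *Let $c\ge3$ and $S\ge1$. Every instance of the model in Section 1 with capacities at most $c$ satisfies*
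$$\mathrm{OPT}\le C_c\ln^5N\cdot\max\{1,\ N^{1-\beta}/S^{\beta}\}\cdot V_S.$$
*For $S=1$, the factor $\ln^5N$ can be replaced with $\ln^4N$. In particular, if all capacities are at most three, then $\mathrm{OPT}\le C\ln^4N\cdot V_1$.*

Fix an admissible pair and take $f$ and $z$ from Section 3 with $c_0=c$, so that $\mathcal F_0=\mathcal F$. The vector $f$ now serves only to define conflicts. Let $x=\theta z$ for some $\theta\in(0,1]$, and write $W=W(x)$.

We analyze the following policy for a given division of the horizon into stages. At the start of a stage, it closes itinerary $j$ if a new request for $j$ would form a conflict with some of the requests already sold. It offers every other itinerary $j$ at intensity $x_j$. With one stage, nothing is closed and the prices are fixed.

Let $\omega$ be a Poisson process of requests with intensities $x$. We keep the requests for closed itineraries in $\omega$ and regard them as unsold. By (A.2), every infeasible subset of $\omega$ contains a conflict. Let $\omega_t$ be the set of requests before time $t$, and let $Y_t$ be the set of those that are sold. Let $\Delta(t)$ be the time elapsed at $t$ since the start of the current stage.

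**Lemma 4** *For every $\sigma\in(0,1)$, the expected number of sales is at least*
$$(1-\sigma)\,|x|\Big(1-2W\int_0^\sigma\Delta(t)\,dt\Big)-2W-2^{c+1}W\int_\sigma^1\frac{\Delta(t)}{t^{c-1}}\,dt.\tag{2}$$

**Proof** A sold request is *risky* if it is the latest member of a conflict whose members are all sold. Let $Y$ be a feasible set and let $T$ be disjoint from $Y$. We say that $T$ is *tight* for $Y$ if $Y\cup T$ is infeasible but becomes feasible when any one member of $T$ is deleted. In this case, every member of $T$ uses every overloaded leg, and $|T|\le c+1$.

**Step 1. The rate of risky sales.** Let $\mathcal E(j,t)$ be the event that some subset of $\omega_t$ has a member in the current stage and forms a conflict together with a new request for $j$. A sale of $j$ at time $t$ can be risky only on this event, since otherwise $j$ would have been closed. Counting the subsets, we obtain
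$$\sum_jx_j\,\mathbb P\{\mathcal E(j,t)\}\le\sum_{g\in\mathcal G(f)}|g|\,(|g|-1)\,\frac{x^g}{g!}\,\Delta(t)\,t^{|g|-2}\le2W\Delta(t).\tag{3}$$
Thus, a risky sale occurs before time $\sigma$ with probability at most $2W\int_0^\sigma\Delta(t)\,dt$.

**Step 2. Tracing a lost request to a risky sale.** Let $u_0$ be an unsold request that belongs to no conflict in $\omega$, and let $t_0$ be its arrival time. Its itinerary was open, so $T_0=\{u_0\}$ is tight for $Y_{t_0}$.

Suppose that we have requests $u_0,\dots,u_r$ at times $t_0>\dots>t_r$ such that $T_r=\{u_0,\dots,u_r\}$ is tight for $Y_{t_r}$. If $T_r$ is infeasible, then we stop. Otherwise, let $u_{r+1}$ be the first sale after which the union of $T_r$ and the sales so far is infeasible. Its time $t_{r+1}$ precedes $t_r$.

The set $T_{r+1}$ is tight for $Y_{t_{r+1}}$. Indeed, deleting $u_{r+1}$ restores feasibility by the choice of $u_{r+1}$. Deleting $u_l$ with $l\le r$ leaves a subset of the feasible set $(Y_{t_r}\cup T_r)\setminus\{u_l\}$.

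The construction therefore stops at an infeasible $T_r$ with $r\le c$. This set contains a conflict, which consists of at least two of the sales $u_1,\dots,u_r$. The latest member of the conflict is risky. Let $d$ be the smallest index for which $u_d$ is risky, so that $1\le d\le c-1$. Write $u=u_d$, $t=t_d$ and $T=T_{d-1}$, and let $j$ be the itinerary of $u$. Then:

(a) the event $\mathcal E(j,t)$ holds;

(b) the set $T\cup\{u\}$ is tight for $Y_t$;

(c) no conflict contained in $Y_t\cup T$ meets $T$.

To see (c), note that such a conflict would avoid $u_0$ and thus consist of sales. Its latest member would be a risky sale in $T$, contrary to the choice of $d$.

Let $D$ be the number of pairs $(u,T)$ satisfying (a)–(c), where $u\in\omega$ arrives at a time $t\ge\sigma$ and $T\subseteq\omega$ consists of between $1$ and $c-1$ requests after $t$. The pair constructed above determines $u_0$ as the latest member of $T$. Hence, if there is no risky sale before $\sigma$, then at most $D$ unsold requests lie outside all conflicts.

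**Step 3. Moving requests into the past.** Given $t$, conditions (a)–(c) depend only on $\omega_t$, $j$ and $h=v(T)$. Let $\psi_t(\omega_t,j,h)$ be their indicator. The Mecke formula gives
$$\mathbb ED=\sum_{d=1}^{c-1}\int_\sigma^1\sum_jx_j\sum_{|h|=d}(1-t)^d\,\frac{x^h}{h!}\,\mathbb E\,\psi_t(\omega_t,j,h)\,dt.\tag{4}$$
Applied on the interval $[0,t)$, the same formula gives
$$\sum_{|h|=d}t^d\,\frac{x^h}{h!}\,\mathbb E\,\psi_t(\omega_t,j,h)=\mathbb E\sum_{T\subseteq\omega_t,\ |T|=d}\psi_t(\omega_t\setminus T,\,j,\,v(T)).\tag{5}$$

Consider a set $T$ that contributes to the right side of (5). Let $Y$ be the set sold when the policy is run on $\omega_t\setminus T$. We claim that the run on $\omega_t$ sells exactly $Y\cup T$. We use induction over the requests in order of arrival.

A request outside $Y\cup T$ is closed or lacks capacity in the run without $T$. The same is true in the full run, whose earlier sales form a superset.

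A request in $Y\cup T$ has capacity in the full run, because $Y\cup T$ is feasible by (b). If it were closed, then it would form a conflict with sales from earlier stages. This conflict lies in $Y\cup T$, so it avoids $T$ by (c). The request would then belong to $Y$ and also be closed in the run without $T$, which is impossible. This proves the claim.

By the claim and (b), some leg of $j$ is full under the actual sales $Y_t$, and every member of $T$ is a sale that uses every such leg. Fix one of these legs, a choice that does not depend on $T$. It carries at most $c$ sales, so there are at most $\binom cd$ contributing sets $T$. Moreover, if $\mathcal E(j,t)$ holds for $\omega_t\setminus T$, then it holds for $\omega_t$. The right side of (5) is therefore at most $\binom cd\mathbb P\{\mathcal E(j,t)\}$. Using (3) and (4), we get
$$\mathbb ED\le\int_\sigma^1\sum_{d=1}^{c-1}\binom cd\,t^{-d}\cdot2W\Delta(t)\,dt\le2^{c+1}W\int_\sigma^1\frac{\Delta(t)}{t^{c-1}}\,dt.$$

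**Step 4. Collecting the bounds.** On the event that there is no risky sale before $\sigma$, the number of sales is at least the number of requests after $\sigma$, minus the number of requests in conflicts, minus $D$. The requests after $\sigma$ are independent of this event. Taking expectations and using (1) yields (2). $\Box$

**Proof of Theorem 3** If $S\le1+\ln N$, then use one stage and let $\epsilon=1$. Otherwise, let $\epsilon=\ln N/(S-1)$ and start stages at time $0$ and at the times $e^{-l\epsilon}$ for $l=1,\dots,S-1$. In both cases,
$$\epsilon\le\min\{1,\ 2\ln N/S\},\qquad\Delta(t)\le t\ \text{ for all }t,\qquad\Delta(t)\le\epsilon t\ \text{ for }t\ge1/N.$$
For a constant $\eta\le1/528$ that depends only on $c$, choose $\theta$ so that
$$m:=|x|=\eta\,\min\big\{|z|,\ (|z|/\epsilon)^\beta/\ln N\big\}.$$
By (A.3), we have $W\le33m^2/|z|\le m/16\le N/16$. Let $U=\max\{1,\epsilon W\}$ and $\sigma=1/(4\sqrt U)$, which lies in $[1/N,1/4]$. Then
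$$2W\int_0^\sigma\Delta(t)\,dt\le W/N^2+\epsilon W\sigma^2\le1/8,$$
so the first two terms of (2) total at least $m/2$. The amount subtracted in the last term is at most
$$2^{c+1}U\sigma^{3-c}\ln(1/\sigma)\le8^c\,U^{(c-1)/2}\ln(1/\sigma).$$
If $U=1$, then this is at most $2\cdot8^c$. If $U>1$, then it is at most
$$8^c\Big(\frac{33\,\epsilon m^2}{|z|}\Big)^{(c-1)/2}\ln N=8^c\,33^{(c-1)/2}\,m\Big(\frac{m}{(|z|/\epsilon)^\beta}\Big)^{c-2}\ln N\le8^c\,33^{(c-1)/2}\,\eta\,m.$$
We choose $\eta$ so that the last expression is at most $m/4$. The policy then makes at least $m/4-2\cdot8^c$ sales in expectation.

The fixed intensities $x$ yield at least $1-e^{-m}$ sales, because the first request is always sold. One of these two policies thus makes at least $m/C_c$ sales. By (A.1), $k\le N$ and $\beta\le1$, we have
$$k/m\le C_c\ln^3N\cdot\max\{1,\ N^{1-\beta}\epsilon^\beta\}.$$
Proposition 1 completes the proof, using $\epsilon\le2\ln N/S$ in general and $\epsilon=1$ when $S=1$. $\Box$

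## 5 Worst-Case Networks

In this section, we first show that the powers of $N$ and $S$ in Theorem 3 are exact. We then show that the logarithmic factors in Theorems 2 and 3 cannot be replaced with constants.

### 5.1 Four or More Seats

**Theorem 5** *Let $c\ge4$, $\tau\ge\max\{16,c\}$ and $S\ge1$. There is an instance with all capacities equal to $c$, identical linear demand functions and $\tau^{O(c^2)}$ legs and itineraries such that*
$$\mathrm{OPT}\ge V^A\ge\tau/6\qquad\text{and}\qquad V_S\le Cc^2\,(\tau S\ln\tau)^\beta.$$

The itineraries in the construction are grouped into blocks. One sale from every block is feasible, but two sales from the same block severely limit all other sales. We arrange the network so that an $S$-stage policy cannot sell much without accepting such a pair.

**Proof** Let $r=c-1$, let $K$ be a prime in $[\tau,2\tau]$, and set
$$Q=K^r,\qquad s=1+\sqrt{4eKS\ln\tau},\qquad b=\lceil5s^{r/(r-1)}\rceil.$$
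Note that $2s\le b\le C(\tau S\ln\tau)^\beta$.

An itinerary is a pair $(a,w)$ with a *block* $a\in\mathbb F_K$ and a *key* $w\in\mathbb F_Q^3$. Thus $n=KQ^3$. We let $\Lambda_j(p)=(\tau/n)(1-p)^+$, so an itinerary has intensity at most $Q^{-3}$ and a block has intensity at most one.

Identify the elements $\phi$ of $\mathbb F_Q$ with the polynomials of degree below $r$ over $\mathbb F_K$, by any bijection. The *$\phi$-bucket* of block $a$ is the residue modulo $b$ of $\phi(a)\in\{0,\dots,K-1\}$. There are two kinds of legs, each with capacity $c$.

- Each block has a leg used by all of its itineraries.
- There is a leg used by exactly the $c+1$ itineraries $(a,w),(a,w'),(a_1,w_1),\dots,(a_r,w_r)$ whenever $w\ne w'$, the blocks $a,a_1,\dots,a_r$ are distinct, and $a_1,\dots,a_r$ have the same $\langle w,w'\rangle$-bucket.

Charge $1/2$ for every itinerary and authorize one seat on each leg of the first kind. A leg of the second kind involves only $c$ blocks, so the first request in each block is sold. The revenue is $\frac K2(1-e^{-\tau/(2K)})\ge\tau/6$.

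Now fix an $S$-stage policy. No sale earns more than one, so it is enough to show that the expected number of sales is at most $c^2b+6c$. There are never more than $cK$ sales, and hence we may assume that $b\le K$.

Say that the network *jams* if two distinct itineraries $(a,w)$ and $(a,w')$ are sold. In that case, each $\langle w,w'\rangle$-bucket contains at most $r-1$ other blocks with sales. The total number of sales is then at most $c(1+(r-1)b)\le c^2b$.

**Step 1. Keys.** For a set $B$ of blocks, call $\phi$ *crowded* if some $r$ blocks of $B$ have the same $\phi$-bucket. The values of a uniformly chosen $\phi$ at $r$ distinct points are independent and uniform. If $|B|\le2s$, then the fraction of crowded $\phi$ is therefore at most
$$\frac{(2s)^r}{r!}\Big(\frac2b\Big)^{r-1}\le\frac{2^{2r-1}}{r!\,5^{r-1}}\le\frac14.$$

Call a block *regular* in a stage if its intensity in that stage is at least $1/K$. The key of a request in a regular block has a distribution $\nu$ with $\nu(w)\le K/Q^3$. For independent keys $w,w'$ from $\nu$, we use the standard inner product estimate of Chor and Goldreich (1988). If $\chi$ is a nontrivial additive character of $\mathbb F_Q$, then the matrix with entries $\chi(\langle w,w'\rangle)$ has orthogonal rows of norm $Q^{3/2}$. Thus
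$$|\mathbb E\,\chi(\langle w,w'\rangle)|\le Q^{3/2}\sum_w\nu(w)^2\le KQ^{-3/2}\le1/Q.$$
By Fourier inversion, $\langle w,w'\rangle$ takes each value with probability at most $2/Q$. For any fixed $B$ with $|B|\le2s$, it is crowded with probability at most $1/2$.

**Step 2. Repeated blocks.** Call a block *fresh* in a stage if it had no request in any earlier stage. Let $t^*$ be the first time at which the integrated intensity of the fresh blocks reaches $s$, and let $t^*=1$ if this never happens. In this step, all stages are truncated at $t^*$.

For a block $a$ that is fresh in stage $l$, let $\mu_{la}\le1$ be its integrated intensity in that stage. These numbers are known at the start of the stage. The total number $R$ of requests for fresh blocks satisfies $\mathbb E\,2^R\le e^s$, by conditioning on one stage at a time. Hence $\mathbb P\{R>2s\}\le(e/4)^s\le1/\tau$.

Let $B_l$ be the set of blocks requested by the end of stage $l$, so that $|B_l|\le R$. A *hit* in stage $l$ is a fresh regular block that has at least two requests in the stage and whose first two keys have an inner product that is not crowded for $B_l$.

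Condition on the earlier stages and on the times and blocks of the requests in stage $l$. Then $B_l$ is known and the keys are independent. If $|B_l|\le2s$, then by Step 1 the fresh regular blocks with at least two requests are hits independently, each with probability at least $1/2$. Given only the earlier stages, the blocks receive requests independently, and block $a$ receives at least two with probability at least $\mu_{la}^2/(2e)$. Therefore
$$\mathbb P\{\text{no hit in stage }l,\ |B_l|\le2s\mid\text{earlier stages}\}\le e^{-q_l},\qquad q_l=\frac1{4e}\sum_{a\text{ fresh and regular}}\mu_{la}^2.$$
Successive conditioning gives
$$\mathbb E\big\{\mathbf 1(\text{no hit},\ R\le2s)\,e^{\sum_lq_l}\big\}\le1.$$

The blocks that are not regular have total intensity at most one at all times. Thus, if the level $s$ is reached, then the Cauchy–Schwarz inequality gives $\sum_lq_l\ge(s-1)^2/(4eKS)=\ln\tau$. The probability that the level is reached with no hit and $R\le2s$ is at most $1/\tau$.

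Finally, some itinerary has two customers with probability at most $\tau^2/n\le1/\tau$. With probability at least $1-3/\tau$, all of the following therefore hold: no itinerary is requested twice, $R\le2s$, and either there is a hit or the level $s$ is not reached.

**Step 3. Sales.** Assume that this event occurs and that the network never jams. Each block then has at most one sale. A full leg must be of the second kind, and its only unsold itinerary is one of the pair $(a,w),(a,w')$. Thus, a request can be refused only if its block already has a sale and the inner product of the two keys is crowded for the blocks with sales.

The first two requests of a hit would therefore both be sold, causing a jam. So there is no hit, the level $s$ is not reached, and there are at most $R\le2s\le b$ sales. With or without a jam, there are at most $c^2b$ sales on the event from Step 2. The expected number of sales is at most $c^2b+3cK/\tau\le c^2b+6c$. $\Box$

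For fixed $c\ge4$, Theorems 3 and 5 show that the worst-case value of $\mathrm{OPT}/V_S$ is $\max\{1,\tau^{1-\beta}/S^\beta\}$ up to powers of $\ln\tau$. For fixed prices, the exponents at $c=4,5,6$ are $1/4$, $1/3$ and $3/8$. Up to logarithmic factors, $\tau^{(c-3)/(c-1)}$ stages are necessary and sufficient for a polylogarithmic guarantee.

### 5.2 Unit Capacities

The next example uses a tree, in the spirit of the adaptivity gap example of Gupta, Nagarajan and Singla (2017).

**Proposition 6** *For every $\tau\ge16$, there is an instance with unit capacities and linear demand such that $V_1=V^A\le3$ and $\mathrm{OPT}\ge\ln\tau/(C\ln\ln\tau)$.*

**Proof** Let $d\ge2$ be the largest integer with $d^{2d}\le\tau$. The itineraries are the nonroot nodes of a tree of depth $d$ in which each internal node has $d^2$ children. There are at most $2\tau$ of them, and we let $\Lambda_j(p)=(1-p)^+/d$. Each node has a private leg. Two nodes share a leg if neither is an ancestor of the other.

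Offer the children of the last node sold, starting from the root, at price $1/2$. This policy makes $\min\{X,d\}$ sales, where $X$ is Poisson with mean $d/2$. Since $\min\{X,d\}\ge X-X(X-1)/(2d)$, it earns at least $3d/16$.

With unit capacities, authorization levels can only close itineraries, so $V^A=V_1$. Consider nonzero fixed intensities $x_j\le1/d$. The first request, if there is one, is for $j$ with probability $x_j/|x|$. All later sales are proper ancestors or descendants of $j$. Their expected number is at most
$$\frac2{|x|}\sum_jx_j\sum_{l\text{ a proper ancestor of }j}x_l\le2.$$
Hence $V_1\le3$. $\Box$

### 5.3 Discrete Time

Theorem 2 and the case $S=1$ of Theorems 3 and 5 also hold in discrete time. As in Kunnumkal and Topaloglu (2010), suppose that there are $\tau$ independent periods with at most one request each, and that a request for $j$ has probability $\Lambda_j(p_j)/\tau$.

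For fixed prices and authorization levels, the expected revenue $F(t)$ from $t$ periods is nondecreasing and concave, because the set of available itineraries only shrinks. The Poisson revenue is $\mathbb EF(X)$, where $X$ is Poisson with mean $\tau$, and concavity places it between $F(\tau)/2$ and $F(\tau)$. The bound on $\mathrm{OPT}$ in Proposition 1 remains valid, because the joint factorial moments of multinomial counts are at most those of independent Poisson counts with the same means.

## 6 Conclusions

In this paper, we found the exact polynomial order of the worst-case value of dynamic pricing for every fixed capacity bound, under stationary and independent demands. Pricing alone loses a polylogarithmic factor up to three seats per leg and can lose a polynomial factor from four seats on. Removing the polynomial loss by recomputation takes polynomially many stages in the worst case, whereas one initial choice of authorization levels always removes it.

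Our guarantees establish that good prices exist. They do not show that stochastic approximation, or any polynomial time method, finds them. We have also not determined the exact powers of the logarithms. Finally, the networks in Theorem 5 have long itineraries, so they do not predict large losses on the hub and spoke networks used in computational studies.

## A Appendix: Proposition 7

**Proposition 7** *If $(\pi,k)$ is admissible, then there is $x$ with $0\le x\le\pi$ such that*
$$|x|\ge\frac{k}{10\ln^2N},\qquad\ln Z(x)\ge\frac{|x|}3,\qquad\sum_{j:\,i\in\mathcal L_j}x_j\le2c_i\ \text{ for all }i\in\mathcal L.$$

**Proof** Let $Z(f,x)=\sum_{y\ge0:\,f+y\in\mathcal F}x^y/y!$. For $f\in\mathcal F$, call $(f,x)$ *stable* if $Z(f+e_j,x)\ge Z(f,x)/2$ whenever $x_j>0$.

Given a stable pair, draw $y$ with probability proportional to $x^y/y!$, subject to $f+y\in\mathcal F$. Then
$$\mathbb Ey_j=x_j\,Z(f+e_j,x)/Z(f,x)\ge x_j/2.$$
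Since $y$ is feasible, the third assertion follows. The binomial theorem and the downward closure of $\mathcal F$ give $Z(f,2x)\le Z(f,x)^2$. Therefore
$$Z(x)\ge Z(f,x)\ge\frac{Z(f,2x)}{Z(f,x)}=\mathbb E\,2^{|y|}\ge2^{|x|/2},$$
which gives the second assertion. With $M=k/(5\ln^2N)$, it remains to find a stable pair with $x\le\pi$ and $|x|\ge M/2$.

Note that $|\pi|\ge\ln Z(\pi)\ge M/2$. If $M<1$, then scale $\pi$ down to a vector $x$ with $|x|=M/2$. The pair $(0,x)$ is stable, because $Z(0,x)\le e^{1/2}<2$ and $Z(e_j,x)\ge1$.

Now let $M\ge1$ and suppose that no suitable stable pair exists. For $A\subseteq\mathcal J$, let $\pi_A$ equal $\pi$ on $A$ and zero elsewhere. We encode each $y\in\mathcal F$ by starting with $f=0$ and $A=\mathcal J$, and repeating the following round as long as $|\pi_A|>M$.

1. Set $\theta=M/|\pi_A|$ and hold it fixed during the round.
2. While $(f,\theta\pi_A)$ is not stable, take the first $j$, in a fixed order, that violates stability. If $y_j>f_j$, then increase $f_j$ by one. Otherwise, delete $j$ from $A$.

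At all times, $f\le y$ and $y-f$ is supported on $A$. During a round, $Z(f,\theta\pi_A)$ starts at no more than $e^M$, never increases and stays at least one. Each increase of $f$ at least halves it, so there are at most $M/\ln2$ increases in the round.

A round ends at a stable pair, where $\theta|\pi_A|<M/2$ by our supposition. Thus each round at least halves $|\pi_A|$, and there are at most $1+\log_2N$ rounds. At the end,
$$|\pi_A|\le M,\qquad|f|\le d:=M(1+\log_2N)/\ln2.$$

The final set $A$ is determined by the final vector $f$. Indeed, each test has the same outcome when the input $y$ is replaced with this final vector. Using $y!\ge f!\,(y-f)!$, we obtain
$$Z(\pi)\le e^M\sum_{|f|\le d}\frac{\pi^f}{f!}\le e^M(1+N)^d.$$
Since $N\ge16$, this implies $\ln Z(\pi)\le3M\ln^2N=3k/5<k\ln2$, which contradicts admissibility. $\Box$

## B Appendix: Proposition 8

**Proposition 8** *Let $c_0\ge1$ be an integer and assume that $\ln Z(x)\ge|x|/3$. There are $f\in\mathcal F_0$ and $z$ with $0\le z\le x$ such that $|z|\ge|x|/(22c_0)$ and* (A.2) *and* (A.3) *hold.*

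Applying this result to the vector in Proposition 7 also gives (A.1).

**Proof** Let $Z_0(x)=\sum_{y\in\mathcal F_0}x^y/y!\ge Z(x)$. Draw $f\in\mathcal F_0$ with probability $P(f)=x^f/(f!\,Z_0(x))$. By Jensen's inequality,
$$6^{-\mathbb E|f|}\le\frac{Z_0(x/6)}{Z_0(x)}\le e^{|x|/6-|x|/3},$$
so $\mathbb E|f|\ge|x|/11$. Let $z_j=x_j/c_0$ if $f+e_j\in\mathcal F_0$, and let $z_j=0$ otherwise. Then (A.2) holds. Since $\mathbb Ef_j=x_j\,\mathbb P\{f+e_j\in\mathcal F_0\}$, we have $\mathbb E|z|\ge|x|/(11c_0)$.

We next bound $\mathbb EW(z)$. For $j\in\mathcal J$ and $r\ge1$, the substitution $y=f+h$ gives
$$\mathbb E\sum_{\substack{h\ge0,\ |h|=r\\ h+e_j\in\mathcal G(f)}}\frac{x^h}{h!}=\sum_{y\in\mathcal F_0}P(y)\sum_{\substack{0\le h\le y,\ |h|=r\\ h+e_j\in\mathcal G(y-h)}}\ \prod_l\binom{y_l}{h_l}.\tag{6}$$
Here $y\in\mathcal F_0$ by the minimality of $h+e_j$.

If the inner sum is nonempty, then $y$ fills some small leg of $j$. Fix such a leg. By minimality again, every itinerary in the support of $h$ uses it. The leg carries at most $c_0$ bookings of $y$, so Vandermonde's identity bounds the inner sum by $\binom{c_0}r$. Multiplying (6) by $x_j$ and summing over $j$, we get
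$$\mathbb E\sum_{g\in\mathcal G(f),\ |g|=r+1}|g|\,\frac{x^g}{g!}\le\binom{c_0}r|x|.$$
It follows that
$$\mathbb EW(z)\le\sum_{r\ge1}\frac r2\binom{c_0}r\frac{|x|}{c_0^{r+1}}\le\frac{e\,|x|}{2c_0}\le\frac{3|x|}{2c_0}.$$
Hence $\mathbb E\{|z|-W(z)/33\}\ge|x|/(22c_0)$. Some outcome therefore has both $|z|\ge|x|/(22c_0)$ and $W(z)\le33|z|$. Every term of $W$ has degree at least two, which gives (A.3). $\Box$

## C Appendix: The Mecke Formula in Last and Penrose (2017)

We use the following form of the multivariate Mecke formula from Chapter 4 of Last and Penrose (2017).

**Lemma 9** *Let $\omega$ be a Poisson process whose intensity measure $\mu$ is finite and has no atoms. For every $d\ge1$ and every nonnegative measurable function $G$,*
$$\mathbb E\sum_{T\subseteq\omega,\ |T|=d}G(\omega\setminus T,\,T)=\frac1{d!}\int\mathbb E\,G(\omega,\{u_1,\dots,u_d\})\,\mu(du_1)\cdots\mu(du_d).$$
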